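# Recursive Model Completion in Derivative-Free Trust-Region Methods: Only Hessian Metrics Guarantee Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The BUP-TR method of Hu, Xie, Yuan, and Zhang obtains each quadratic model by projecting a prior onto the interpolation conditions. By default the prior is the preceding model, and the convergence theory assumes that it stays accurate. We ask which fixed precision matrices make this assumption unnecessary on quadratic objectives, and we give a complete answer. Uniformly poised interpolation sets and Cauchy decrease guarantee convergence if and only if the completion minimizes a norm of the Hessian change alone. For every other precision, every nonstationary point of every quadratic is the limit of a run that replaces one point at a time and keeps its sets uniformly poised. This includes Powell's extended symmetric Broyden update with Zhang's Sobolev weight. Two explicit failures on strongly convex quadratics complement the theorem. One uses the default precision of BUP-TR and exact trust-region steps. The other uses a specially chosen diagonal precision in the complete algorithm, with its own initialization and randomized geometry repair.

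## 1 Introduction

Model-based methods for derivative-free optimization minimize a function $f:\mathbb R^n\to\mathbb R$ by means of quadratics that interpolate its values. A quadratic has $q=(n+1)(n+2)/2$ coefficients, while a typical solver keeps only $2n+1$ points. The remaining coefficients are usually inherited from the preceding model. This paper concerns the stability of that inheritance.

### 1.1 Completion with the accepted-model prior

In BUP-TR [1], a precision matrix $W$ defines a norm $\|\cdot\|_{x,\Delta}$ on the Taylor coefficients at the center $x$, scaled by the radius $\Delta$. With the default *accepted-model prior*, the models satisfy

$$Q_k=\operatorname*{arg\,min}\bigl\{\|Q-Q_{k-1}\|_{x_k,\Delta_k}:\ Q\text{ quadratic},\ Q=f\text{ on }Y_k\bigr\},\tag{1}$$

where $Y_k$ is the interpolation set.

Convergence is proved in [1] under a prior-accuracy condition (Assumption 4.6 there). For the accepted-model prior, Lemma 4.10 of [1] derives the accuracy of the prior from that of the preceding model. The constant increases by a factor larger than one at each application, so no uniform bound follows.

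### 1.2 A norm that moves with the iterate

For quadratic $f$, one might expect this growth to be an artifact of the estimate. The objective is then feasible in (1), so no completion increases the error in the current norm. However, the norm moves with $x_k$ even when $W$ is constant. Moving the center converts Hessian error into gradient error, and the next projection can convert part of it back.

We determine the matrices $W$ for which this feedback can prevent convergence.

### 1.3 Related work

Powell observed that the least Frobenius norm update never increases the Hessian error of a quadratic objective [2]. The positive half of our characterization is his argument.

He later added a term $\sigma\|\nabla Q(x_k)-\nabla Q_{k-1}(x_k)\|^2$ to the change measure and reported disappointing experiments with this *extended symmetric Broyden update* [3]. Zhang interpreted it through a Sobolev seminorm [4]. His weight is $\sigma=(n+2)/(10\Delta_k)^2$ whenever $Y_k\subset B(x_k,10\Delta_k)$. He left the comparison with the original update open for lack of theoretical evidence. One-step projection identities appear in [3, 4] and, for the $H^2$ norm, in [5]. They compare two errors in the same norm and do not control the recursion.

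It is known that rapidly growing model Hessians can stall a trust-region method [6]. The recent complexity analysis of Powell-style methods in [7] imposes an explicit Hessian bound. Scheinberg and Toint exhibit nonstationary limits when the geometry is not controlled [8]. In our examples the geometry is uniformly good, and the update itself creates the large Hessians from exact values of a quadratic. The idea of a self-similar counterexample is borrowed from McKinnon's work on the Nelder–Mead method [9].

### 1.4 Contributions and organization

- *Characterization of the convergent metrics.* Convergence on quadratics is guaranteed exactly when (1) minimizes a norm of the Hessian change (Theorem 4.3). This holds in every dimension $n\ge2$, for all trust-region parameters, and for every set size from $n+3$ to $q-1$. An arbitrarily small gradient weight destroys the guarantee.
- *Failure with exact steps.* On $\frac12\|x\|^2$, with the default precision and one certified stencil, an arbitrarily small model error can grow exponentially and stop the method (Theorem 3.1). We also find the exact worst-case growth rate of the extended update at constant radius (Proposition 3.2).
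- *Failure of the complete algorithm.* For an explicit diagonal precision, BUP-TR with truncated conjugate gradients converges to a nonstationary point, whatever its random samples are (Theorem 3.3).

Section 2 fixes the framework. Section 3 gives the explicit examples, and Section 4 proves the characterization. The longer calculations are in the appendices.

## 2 Preliminaries on Recursive Completion

**Notation.** Let $\Pi$ be the space of polynomials of degree at most two on $\mathbb R^n$, where $n\ge2$. Let $\mathcal N(Y)$ be the subspace vanishing on $Y$. Unmarked norms are Euclidean or spectral, and $e_i$ is a coordinate vector. Points are called *independent* if their evaluation functionals are linearly independent on $\Pi$.

### 2.1 Scaled seminorms

For a positive semidefinite $q\times q$ matrix $W$, put

$$\widehat c(p)=\bigl(p(x),\ \Delta\nabla p(x),\ \Delta^2\operatorname{vech}\nabla^2p\bigr),\qquad \langle p,r\rangle_{x,\Delta}=\widehat c(p)^\top W\,\widehat c(r).$$

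Here $\operatorname{vech}$ lists the diagonal and upper-triangular entries.

**Definition 2.1 (Precision classes).** The matrix $W$ is *admissible* if every polynomial of seminorm zero is affine. It is of *Powell type* if $W=\operatorname{diag}(w_0,0,W_H)$ with $W_H\succ0$.

For admissible $W$, problem (1) has a unique solution whenever $Y_k$ is independent and affinely spans $\mathbb R^n$. We always have $x_k\in Y_k$. Thus, for block-diagonal $W$, neither $w_0$ nor the resetting of the prior's constant term in [1] affects the solution.

The extended symmetric Broyden update with $\sigma=\theta/\Delta_k^2$ corresponds to

$$\|p\|_{x,\Delta}^2=\theta\Delta^2\|\nabla p(x)\|^2+\Delta^4\|\nabla^2p\|_F^2.\tag{2}$$

The *center Lagrange polynomial* of a set $Y$ with center $x$ and radius $\Delta$ is the minimizer of $\|\ell\|_{x,\Delta}$ subject to $\ell(x)=1$ and $\ell=0$ on $Y\setminus\{x\}$. It is orthogonal to $\mathcal N(Y)$. By the KKT system, it depends rationally on the points and on $\Delta$.

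**Lemma 2.2 (Error recursion).** Let $f\in\Pi$ and $E_k=Q_k-f$. Then $E_k$ is the $\langle\cdot,\cdot\rangle_{x_k,\Delta_k}$-orthogonal projection of $E_{k-1}$ onto $\mathcal N(Y_k)$. If $Y_k\setminus\{x_k\}\subset Y_{k-1}$, then

$$E_k=E_{k-1}-E_{k-1}(x_k)\,\ell_k,$$

where $\ell_k$ is the center Lagrange polynomial of $Y_k$.

*Proof.* Subtracting $f$ in (1) gives the first statement. In the second case, $E_k-E_{k-1}$ is the polynomial of least seminorm with value $-E_{k-1}(x_k)$ at $x_k$ and value zero at the other points. ∎

The recursion commutes with translations, with simultaneous dilations of points and radii, and with scalar multiplication of the error.

### 2.2 Trust-region runs

Fix $0<\eta_1<\eta_2<1$, $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$, $c_{\rm trim}\ge1$, and $\kappa_\Delta,\Delta_{\max}>0$. A *run* uses sets of $N$ points, starts from an interpolating model $Q_0$, and generates its later models by (1). Write $g_k=\nabla Q_k(x_k)$ and $H_k=\nabla^2Q_k$.

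If $\|g_k\|\le\kappa_\Delta\Delta_k$, the iteration is *critical*: the center is kept and the radius is multiplied by $\gamma_{\rm dec}$. Otherwise a step $\|s_k\|\le\Delta_k$ is chosen with

$$\mathrm{pred}_k:=Q_k(x_k)-Q_k(x_k+s_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|\}.$$

This holds for the Cauchy step, which minimizes the model along $-g_k$ in the trust region, and for every step with a lower model value.

Put $\mathrm{ared}_k=f(x_k)-f(x_k+s_k)$ and $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$. The step is accepted if $\rho_k\ge\eta_1$, and

$$\Delta_{k+1}=\begin{cases}\gamma_{\rm dec}\Delta_k,&\rho_k<\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<\eta_2,\\ \min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\},&\rho_k\ge\eta_2.\end{cases}$$

### 2.3 Geometry conditions

Let $\widehat A_k$ be the matrix that maps $\widehat c(p)$ to the values of $p$ on $Y_k$.

**Definition 2.3 (Uniform poisedness).** A run is *$\sigma_*$-poised*, where $\sigma_*>0$, if for every $k$ we have $Y_k\subset B(x_k,c_{\rm trim}\Delta_k)$, and both $\widehat A_k$ and its first $n+1$ columns have smallest singular value at least $\sigma_*$.

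The *replacement rule* of [1] inserts an accepted point and removes the point of $Y_k\setminus\{x_k\}$ farthest from it. After a rejection it leaves the set unchanged.

BUP-TR takes $N=2n+1$ and $0\prec W\preceq w_{\max}I$. We call a set *certified* if it is MAP-poised in the sense of [1], that is,

$$Y_k\subset B(x_k,c_{\rm trim}\Delta_k),\qquad \lambda_{\min}(\widehat A_kW^{-1}\widehat A_k^\top)\ge\mu_M.$$

Any threshold $0<\mu_M\le\mu_0:=1/(w_{\max}(4n+3))$ is allowed.

An uncertified set is repaired before the model is formed. The repair tries stored points, and it evaluates a random candidate only if exchanging that one point gives a certified set. If these attempts fail, it uses the *coordinate set* $\{x_k,\ x_k\pm\Delta_ke_i\}$, which is also the initial set.

The *default parameters* reported in [1] are

$$\eta_1=0.1,\quad\eta_2=0.7,\quad\gamma_{\rm dec}=\tfrac12,\quad\gamma_{\rm inc}=2,\quad c_{\rm trim}=1.5,\quad\mu_M=0.1\mu_0.$$

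## 3 Error Amplification by the Accepted-Model Prior

### 3.1 A failure with exact steps

Consider the following stencil of $2n+1$ points and a polynomial vanishing on it:

$$S=\{0,\ -e_1,\ e_2-e_1,\ \pm e_2,\dots,\pm e_n\},\qquad \psi(u)=\tfrac12u_1(u_1+1).$$

For diagonal $W$, let $\theta$ be the weight of the first gradient entry divided by the weight of the $(1,1)$ Hessian entry. The accepted-model precision of [1] has $\theta=1$.

**Theorem 3.1 (Failure with exact steps).** Let $W$ be diagonal and admissible with $\theta>0$, and use the default parameters. Let $f(x)=\frac12\|x\|^2$ and $Y_k=x_k+\Delta_kS$, and solve every trust-region subproblem exactly. Fix $a_0>0$ and $\Delta_0\le\Delta_{\max}$, and start from

$$x_0=-D_0e_1,\qquad E_0(x_0+\Delta_0u)=-a_0\Delta_0^2\psi(u).$$

For all sufficiently large $D_0$,

$$\|H_k-I\|\ge a_0\lambda^k,\qquad \lambda=\frac{8+3\theta}{8+2\theta}>1,$$

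and the iterates converge to a nonstationary point at distance $O(\log D_0)$ from $x_0$. The run is uniformly poised. If $W\succ0$, every set is certified.

*Proof.* **Step 1: geometry.** The stencil has radius $\sqrt2<1.5$ and affinely spans $\mathbb R^n$. Denote data at $0$, $\pm e_j$, and $e_2-e_1$ by $b_0$, $b_{\pm j}$, and $b_*$. They are interpolated by the polynomial with constant term $b_0$ and coefficients

$$g_1=b_0-b_{-1},\qquad H_{12}=b_{-1}+b_{+2}-b_0-b_*,$$

$$g_j=\tfrac12(b_{+j}-b_{-j}),\qquad H_{jj}=b_{+j}+b_{-j}-2b_0\qquad(j\ge2),\tag{3}$$

all others being zero. This right inverse of $\widehat A_k$ has squared Frobenius norm $(13n+1)/2\le2(4n+3)$. Hence $\lambda_{\min}(\widehat A_kW^{-1}\widehat A_k^\top)\ge\mu_0/2$ when $W\succ0$.

Counting dimensions shows that $\mathcal N(S)$ is spanned by $\psi$ and the monomials $u_iu_j$ with $i<j$ and $j\ge3$. These monomials are $W$-orthogonal to every polynomial in $u_1$ alone.

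**Step 2: one completion.** Suppose that $E_k(x_k+\Delta_ku)=-a_k\Delta_k^2\psi(u)$, that $x_{k+1}=x_k+t\Delta_ke_1$, and that $\Delta_{k+1}=r\Delta_k$. Then

$$E_k(x_{k+1}+\Delta_{k+1}u)=\text{const}-a_k\Delta_{k+1}^2\bigl(bu_1+\tfrac12u_1^2\bigr),\qquad b=\frac{t+1/2}{r}.$$

Projecting onto $\psi$ shows that $E_{k+1}$ has the same form as $E_k$, with

$$a_{k+1}=\frac{1+\theta b/2}{1+\theta/4}\,a_k.\tag{4}$$

An accepted step $\Delta_ke_1$ gives $b\ge3/4$, and a rejection gives $b=1$. In both cases $a_{k+1}\ge\lambda a_k$.

**Step 3: the iterates.** Put

$$T=\sum_{k\ge0}\min\{\Delta_{\max},\,9D_0/(a_0\lambda^k)\}=O(\log D_0),$$

and take $D_0$ so large that $D_0-T>(1+\kappa_\Delta)\Delta_{\max}$. Suppose that $x_k=-D_ke_1$ with $D_0-T\le D_k\le D_0$. Then

$$g_k=-(D_k+a_k\Delta_k/2)e_1,\qquad H_k=\operatorname{diag}(1-a_k,1,\dots,1).$$

The iteration is not critical, and the exact step is $\Delta_ke_1$. Moreover, $\mathrm{ared}_k=D_k\Delta_k-\Delta_k^2/2$ and $\mathrm{pred}_k=\mathrm{ared}_k+a_k\Delta_k^2$.

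Acceptance requires $\mathrm{ared}_k\ge a_k\Delta_k^2/9$, and therefore $\Delta_k\le9D_0/a_k$. By induction, the accepted steps have total length at most $T$. ∎

For the default precision, the Hessian error in this run is multiplied by at least $11/10$ at every iteration. The factor is $7/5$ whenever the radius is unchanged.

### 3.2 The worst-case growth rate

**Proposition 3.2 (Sharp rate for the extended update).** Use the seminorm (2) with $\theta>0$. Let $f\in\Pi$, $\Delta_k=\Delta$, and $\|x_{k+1}-x_k\|\le\Delta$. For any sets on which (1) is uniquely solvable,

$$\|E_k\|_{x_k,\Delta}\le3\bigl(1+\tfrac12\sqrt\theta\bigr)^k\|E_0\|_{x_0,\Delta}.$$

The rate $1+\frac12\sqrt\theta$ is attained by translates of a single set.

*Proof.* Take $\Delta=1$ and write

$$\bigl(\sqrt\theta\,\|\nabla E_j(x_j)\|,\ \|\nabla^2E_j\|_F\bigr)=\varepsilon_j(\cos\varphi_j,\sin\varphi_j),\qquad 0\le\varphi_j\le\pi/2.$$

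Moving the center changes the gradient of $E_j$ by at most $\|\nabla^2E_j\|_F$. Lemma 2.2 gives

$$\varepsilon_{j+1}^2=\langle E_j,E_{j+1}\rangle_{x_{j+1},1}\le\varepsilon_j\varepsilon_{j+1}\bigl(1+\sqrt\theta\sin\varphi_j\cos\varphi_{j+1}\bigr).$$

Also $\sum_{j<k}\sin\varphi_j\cos\varphi_{j+1}\le\frac12\sum_{j<k}(\sin^2\varphi_j+\cos^2\varphi_{j+1})\le\frac12(k+1)$. The arithmetic–geometric mean inequality now yields

$$\varepsilon_k\le\Bigl(1+\sqrt\theta\,\frac{k+1}{2k}\Bigr)^k\varepsilon_0\le3\bigl(1+\tfrac12\sqrt\theta\bigr)^k\varepsilon_0.$$

For sharpness, stretch the first coordinate of $S$ by $t=2/\sqrt\theta$, replace $\psi$ by $\frac12u_1(u_1+t)$, and translate by $e_1$ at each step. As in (4), the multiplier is

$$\frac{1+\theta(t/2)(t/2+1)}{1+\theta t^2/4}=1+\tfrac12\sqrt\theta.\qquad∎$$

### 3.3 A failure of the complete algorithm

In Theorem 3.1 the sets were prescribed. In the next example, BUP-TR produces the sets, the steps, and the initial model itself.

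**Theorem 3.3 (Failure with the built-in geometry repair).** Let $n=97$, let $d=(2,1,\dots,1)/10$, and put

$$f(x)=\tfrac1{40}\bigl(19(d^\top x)^2+\|x\|^2\bigr),\qquad x_0=-\tfrac{11}{10}d,\qquad\Delta_0=1.$$

Let $W$ be diagonal, with weight $w_{\max}=10^6$ on the first gradient entry and on the Hessian entries $(i,j)$ with $2\le i<j$, and weight $1$ elsewhere.

Run Algorithm 1 of [1] with the default parameters, $\kappa_\Delta\le\frac12$, $\Delta_{\min}=0$, and the replacement rule of Section 2.3. Use the zero prior first and the accepted-model prior afterwards. Use either Cauchy steps or truncated conjugate gradients.

For every outcome of the random sampling, the iterates converge to a point where $\nabla f\ne0$.

*Proof.* See Appendix A. ∎

The objective has condition number $20$. A larger $\kappa_\Delta$ is covered by multiplying $f$ by $2\kappa_\Delta$.

## 4 Characterization of the Convergent Metrics

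We now treat all precision matrices, allowing the sets to change only through the replacement rule. The iterates will advance along two nearby parallel hyperplanes on which the error vanishes. Small departures from the hyperplanes alter the error by multiples of center Lagrange polynomials. We show that these alterations can reproduce the whole configuration at a smaller scale and with a larger Hessian.

### 4.1 Lagrange polynomials on two hyperplanes

Let $W$ be admissible and $n+3\le N\le q-1$. This range contains $N=2n+1$ for all $n\ge2$. Fix orthogonal unit vectors $\nu,v$ and a number $R>0$, and define

$$Z_\pm=\{y:\nu^\top y=\pm R\},\qquad\chi(y)=\frac{(\nu^\top y)^2-R^2}{2R}.$$

On $Z_\pm$ we have $\chi=0$ and $\nabla\chi=\pm\nu$.

A *configuration* consists of $N-n$ points on $Z_+$ and $n$ points on $Z_-$. It is *regular* if the former are independent and the latter are affinely independent. Since $N-n\le n(n+1)/2$, regularity fails only on a proper algebraic set.

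A regular configuration affinely spans $\mathbb R^n$. It is also independent: testing a linear relation on the affine multiples of $\nu^\top y-R$ eliminates the weights on $Z_-$, and the remaining weights then vanish.

The next two lemmas use the following condition:

$$\text{for }x\in Z_+\text{ and }\Delta\ge1,\text{ some affine }p\text{ has }\langle\chi,p\rangle_{x,\Delta}\ne0.\tag{5}$$

**Lemma 4.1 (Spanning property).** Assume (5) and fix $\Delta\ge1$. Let $U$ be a nonempty open subset of $Z_+^{N-n}\times Z_-^n$, and take the first point as the center. Then the center Lagrange polynomials of the regular configurations in $U$ span $\Pi$.

*Proof.* See Appendix B.1. ∎

The conclusion is false for a precision of Powell type. In that case the Hessians of all these polynomials are $W_H$-orthogonal to $\nabla^2\chi$.

### 4.2 A contracting cycle

Put $I=[N,N/\gamma_{\rm dec}]$ and $r_0=1$. Define $r_j=\gamma_{\rm inc}\gamma_{\rm dec}^{i_j}r_{j-1}$, where $i_j\ge0$ is the largest integer for which $r_j\ge1$. Thus $1\le r_j<1/\gamma_{\rm dec}$. These numbers describe one radius expansion followed by $i_j$ rejections.

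The $j$th *window* of a sequence $(y_i)$ is $\{y_{j-N+1},\dots,y_j\}$, with center $y_j$.

**Lemma 4.2 (Contracting cycle).** Assume (5). There exist $L\ge 2N$ and points $z_{1-N},\dots,z_L$ with $\|z_j-jv\|<2R$, whose windows are all regular configurations, with the following property.

For every small $\delta>0$ there is $\alpha\in(1-\delta,1)$ such that, for every $\tau\in I$, one can choose points $y_j$ with $\|y_j-z_j\|<\delta$ satisfying both conditions below.

1. For $1-N\le j\le0$, we have $y_j=z_j$ and $y_{L+j}=Lv+\alpha z_j$.
2. Let $\ell_j$ be the center Lagrange polynomial of the $j$th window of $(y_i)$ at radius $\gamma_{\rm inc}r_{j-1}\tau$, and define
$$\chi_0=\chi,\qquad\chi_j=\chi_{j-1}-\chi_{j-1}(y_j)\ell_j.\tag{6}$$
Then the coefficients of every $\chi_j$ are within $\delta$ of those of $\chi$, and $\chi_L(Lv+\alpha y)=\alpha\chi(y)$ for all $y$.

*Proof.* See Appendix B.2. ∎

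### 4.3 The dichotomy

**Theorem 4.3 (Convergent metrics).** Let $n\ge2$ and $n+3\le N\le q-1$. Let $W$ be admissible, and let the trust-region parameters be arbitrary.

**(a)** Suppose that $W$ is of Powell type. On every quadratic that is bounded below, every uniformly poised run has bounded model Hessians and satisfies $\liminf_k\|\nabla f(x_k)\|=0$.

**(b)** Suppose that $W$ is not of Powell type. Then there is $\sigma_*>0$ such that, for every $f\in\Pi$ and every $x_*$ with $\nabla f(x_*)\ne0$, some $\sigma_*$-poised run converges to $x_*$. In this run:

- the sets change only by the replacement rule and lie in $B(x_k,\Delta_k)$;
- no iteration is critical;
- every trial step lowers the model at least as much as the Cauchy step;
- $\Delta_k\to0$ and $\|H_k\|\to\infty$ at geometric rates.

*Proof of (a).* The Hessian of $E_k$ is a $W_H$-orthogonal projection of the Hessian of $E_{k-1}$, so it is bounded. Since $E_k$ vanishes on $Y_k$, the bound on the first $n+1$ columns of $\widehat A_k$ gives $\|\nabla E_k(x_k)\|=O(\Delta_k)$. Hence $|\mathrm{ared}_k-\mathrm{pred}_k|=O(\Delta_k^2)$.

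Suppose that $\|\nabla f(x_k)\|\ge\varepsilon$ for all large $k$. Then every such iteration with radius below a fixed threshold is noncritical and successful. The radii are therefore bounded below, and infinitely many steps are accepted. Each lowers $f$ by a fixed amount, a contradiction.

*Proof of (b).* **Step 1: directions and constants.** Call $\nu$ *active* if at least one of $\nu^\top u$ and $(\nu^\top u)^2$ is not $\langle\cdot,\cdot\rangle_{0,1}$-orthogonal to the affine functions. As $\nu$ varies, these polynomials span $\{p:p(0)=0\}$. If no vector were active, $W$ would thus be of Powell type. The inactive vectors form an algebraic cone, so the active directions are dense.

By compactness of the sphere, there are finitely many orthonormal pairs $(\nu,v)$, with $\nu$ active, such that every unit vector $\bar g$ satisfies $\bar g^\top v<-\frac12$ for one of them. Put $\Gamma=\|\nabla f(x_*)\|$ and $\bar g=\nabla f(x_*)/\Gamma$, and take the corresponding pair.

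For $x\in Z_+$,

$$\chi(x+\Delta u)=\frac{\Delta^2}{2R}\Bigl((\nu^\top u)^2+\frac{2R}{\Delta}\,\nu^\top u\Bigr).$$

This is orthogonal to the affine functions for at most one value of $2R/\Delta$. Hence (5) holds for all small $R$. Set $C=\max\{7,1+3/\eta_1\}$, fix such an $R\le1/(10C)$, and apply Lemma 4.2.

**Step 2: two kinds of trial step.** First consider the objective $\bar g^\top y$ and the model $\bar g^\top y+C\chi(y)$, at a center $z_j$ and with a radius at least $N$.

The *forward step* $z_{j+1}-z_j$ joins two zeros of $\chi$. It therefore has $\rho=1$ and

$$\mathrm{pred}\ge\tfrac12-4R>0.4.$$

For the *Cauchy step* $s$, we have $g=\bar g\pm C\nu$ and $H=(C/R)\nu\nu^\top$. The step is interior, with

$$\|s\|=\frac{\|g\|^3}{g^\top Hg}\le\frac{R(C+1)^3}{C(C-1)^2}<3R,\qquad\mathrm{pred}=\tfrac12\|g\|\|s\|\le2RC\le0.2.$$

Since $\mathrm{ared}\le\|s\|$, it has $\rho\le2/(C-1)<\eta_1$.

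Thus the forward step beats the Cauchy step and has $\rho>\eta_2$, whereas the Cauchy step is rejected. These statements persist under small perturbations of the points and of the coefficients of the objective and the model.

**Step 3: the run.** Take a small $\delta<R$, the corresponding $\alpha$, and a small $h_0>0$. For $b=0,1,\dots$, put

$$h_b=\alpha^bh_0,\qquad o_b=x_*-\frac{Lh_b}{1-\alpha}\,v.$$

Cycle $b$ uses the coordinates $x=o_b+h_by$. In these coordinates it starts with the zeroth window of $(z_j)$, a radius $\tau\in I$, and the error $h_b\Gamma C\chi(y)$. For $b=0$ this defines the initial data, with $\tau=N$.

Take the points $y_j$ of Lemma 4.2 for this $\tau$. For $j=1,\dots,L$, try the forward step to $y_j$ and then $i_j$ Cauchy steps.

The normalized objective $(f(o_b+h_by)-f(o_b))/(h_b\Gamma)$ has coefficients within $O(h_0)$ of those of $\bar g^\top y$, uniformly in $b$. By Step 2, if $\delta$ and $h_0$ are small, each forward step is accepted with an expansion and each Cauchy step is rejected.

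We have $\bigl|\|y_i-y_j\|-|i-j|\bigr|<6R<\frac12$. The replacement rule therefore removes the oldest point, so the sets are the windows. Each window lies within distance $N$ of its center. A rejection changes neither the set nor the model. By Lemma 2.2, the errors are $h_b\Gamma C\chi_j$.

Since $o_{b+1}=o_b+h_bLv$, Lemma 4.2 shows that the final set and error are exactly those required to start cycle $b+1$. In the new coordinates the radius is $r_L\tau/\alpha\ge N$. A bounded number of further rejected Cauchy steps returns it to $I$.

**Step 4: uniformity.** In cycle coordinates, all radii lie in the compact interval $[N,\,2N\gamma_{\rm inc}/\gamma_{\rm dec}^2]$. All sets are close to finitely many regular configurations. This gives $\sigma_*>0$, which is independent of $f$ and $x_*$ because only finitely many pairs $(\nu,v)$ occur.

In the original coordinates, $\|g_k\|\ge(C-2)\Gamma$ and $\Delta_k=O(h_b)$. For small $h_0$, no iteration is critical and $\Delta_{\max}$ is never reached. Finally, $\|x_k-x_*\|=O(h_b)$, the Hessian error has order $1/h_b$, and the cycles have bounded length. ∎

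**Corollary 4.4 (Methods covered).** Part (b) applies to every fixed block-diagonal precision $W\succ0$ in BUP-TR, and no repair is triggered if $\mu_M\le\sigma_*^2/w_{\max}$. It also applies to the extended symmetric Broyden update with Zhang's weight.

*Proof.* Both have a nonzero gradient block. The first claim follows from $W^{-1}\succeq w_{\max}^{-1}I$. For the second, the sets lie in $B(x_k,\Delta_k)$, so Zhang's rule is (2) with $\theta=(n+2)/100$. ∎

**Remark 4.5 (Scope of the failures).** The theorems of [1] are not contradicted, because their prior-accuracy assumption fails in these runs. The displacement and radius conditions of their Lemma 4.10 do hold in Theorems 3.1 and 4.3.

Each failure uses a freedom left by the theory. Theorem 3.1 prescribes the sets, and Theorem 3.3 prescribes the precision. Theorem 4.3 prescribes the steps, and its $\sigma_*$ may be small. The first and last also prescribe the initial model.

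We have not shown a failure with the default precision, the built-in repair, and a standard subproblem solver all at once. We make no claim about the BUP-NEWUOA code, which has further safeguards.

**Remark 4.6 (Enforcing prior accuracy).** A gradient weight is safe if the prior is truncated, in the spirit of the Hessian bound in [7]. Let $\nabla f$ be $L_g$-Lipschitz, let the sets be $\sigma_*$-poised, and let $P_k$ be the least-squares affine fit on $Y_k$. Move the prior along the segment toward $P_k$ until its distance from $P_k$ is at most $K\Delta_k^2$, for a fixed $K>0$.

The scaled coefficients of $P_k$ are within $\sqrt N L_gc_{\rm trim}^2\Delta_k^2/(2\sigma_*)$ of those of the linear Taylor polynomial. Thus Assumption 4.6 of [1] holds with constant $K+\sqrt{w_{\max}N}\,L_gc_{\rm trim}^2/(2\sigma_*)$.

## 5 Conclusion

The one-step projection property of a least-change model does not make its recursion stable. Among precision matrices that are fixed in trust-region coordinates, only those that measure the Hessian change alone guarantee convergence on quadratics from uniform poisedness and Cauchy decrease. For all others, accuracy of the inherited model is a separate requirement, and these geometry conditions cannot replace it.

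## Technical Appendices

## A Proof of Theorem 3.3

Note that $\|d\|=1$ and $\nabla f(td)=td$. The following polynomials all equal $1$ at $d$:

$$p_1=\tfrac{25}4u_1(1-u_1),\qquad p_2=\tfrac{25}{48}u_1\sum_{j\ge2}u_j,\qquad p_3=\tfrac5{228}\sum_{2\le i<j}u_iu_j.$$

### A.1 The set after one replacement

Consider the unit coordinate set and an accepted step $d$. The farthest point from $d$ is $-e_1$, at squared distance $2.4$. All other squared distances are at most $2.2<c_{\rm trim}^2$. The new set is

$$Y^+=\{d,\ 0,\ e_1,\ \pm e_2,\dots,\pm e_n\}.$$

By uniqueness, its center Lagrange polynomial at radius $1$ is symmetric in $u_2,\dots,u_n$. Hence

$$\ell=tp_1+bp_2+cp_3,\qquad t+b+c=1.$$

Put $\zeta=\partial_1\ell(d)=\frac{15}4t+5b$, so that $t=4-4c-\frac45\zeta$.

The feasible polynomial $\ell_*=4p_1-3p_2$ has zero coefficients in all heavily weighted positions, and

$$\|\ell_*\|_{d,1}^2=1+96\bigl(\tfrac5{16}\bigr)^2+50^2+96\bigl(\tfrac{25}{16}\bigr)^2<2750.$$

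Minimality of $\ell$ gives $10^6\bigl(\zeta^2+4560(5c/228)^2\bigr)<2750$. Consequently,

$$|\zeta|<0.053,\qquad|c|<0.036,\qquad3.8<t<4.2.\tag{7}$$

To certify $Y^+$, take a data vector of norm one. Interpolate at the points other than $d$ by a polynomial $p$ with constant term $b_0$, with $g_1=b_{+1}-b_0$, and with the coefficients (3) for $j\ge2$. Then

$$|p(d)|\le13,\qquad|\partial_1p(d)|\le2,\qquad|\partial_jp(d)|\le1.4,\qquad|H_{jj}|\le4.$$

Thus $\|p\|_{d,1}\le2001$. Adding a multiple of $\ell_*$ with coefficient at most $14$ in absolute value also matches the value at $d$. The resulting interpolant has norm below $3000$.

The least squared norm of an interpolant is the quadratic form of $(\widehat AW^{-1}\widehat A^\top)^{-1}$ at the data vector. It follows that $\lambda_{\min}(\widehat AW^{-1}\widehat A^\top)\ge3000^{-2}>\mu_0$, so $Y^+$ is certified.

### A.2 Every radius reduction forces the coordinate set

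The induction in A.3 shows that the radius never increases, that all centers lie on $\mathbb Rd$, and that all trial points lie in the plane $\operatorname{span}\{e_1,d\}$.

Suppose that this has held so far and that the radius has just been halved to $\Delta$. Every noncentral point of an earlier coordinate set has distance at least $2\Delta\sqrt{24/25}>1.5\Delta$ from $\mathbb Rd$. All other stored points lie in the plane, which contains at most six independent points.

A certified set therefore needs at least $195-6$ unevaluated points. Neither stored points nor a single exchange can produce one. No random candidate is evaluated, and the algorithm takes the coordinate set.

On a coordinate set, completion reproduces the gradient and the diagonal Hessian entries of $f$ exactly. Since $W$ is diagonal, it leaves the off-diagonal entries of the prior unchanged.

### A.3 The induction

Describe an iteration on a coordinate set by $(D,\Delta,a,\beta)$, where the center is $x=-Dd$ and

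$$E(x+\Delta u)=-\tfrac12a\Delta^2\bigl((1-\beta)p_2+\beta p_3\bigr)(u).$$

The reflection $x\mapsto-x$ preserves the problem and this form of the error, so we may take $D\ge0$. In fact $D>0$, because every accepted step has dyadic length and $11/10$ is not dyadic.

We claim that

$$a\ge0.9,\qquad-0.02\le\beta\le0.93,\qquad D\le(1+a/9)\Delta,\tag{8}$$

and that $a\ge3$ after the first iteration.

Initially the model has no off-diagonal entries. This gives $a=0.95\cdot0.9888$ and $\beta=0.912/0.9888$, so (8) holds with $D=1.1$ and $\Delta=1$.

**Step 1: the step from a coordinate set.** The model gradient is $-Dd$, and the curvature along $d$ is $1-a$. This is below $0.07$ initially and negative afterwards. Both solvers therefore return $\Delta d$, with

$$\rho=\frac z{z+a},\qquad z=\frac{2D}\Delta-1,\qquad z+a>0.$$

By (8), $z\le1+2a/9<7a/3$, so $\rho<0.7$. The step is accepted exactly when

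$$\Delta\le\frac{18D}{9+a}.\tag{9}$$

In particular, the first step is accepted.

A critical iteration has $D\le\Delta/2$, so it can occur only when (9) fails. Whenever (9) fails, the radius is halved. By A.2 the next state is $(D,\Delta/2,a,\beta)$, which satisfies (8). This is so whether or not a model discarded by the criticality test serves as the next prior, since the off-diagonal entries are the same.

**Step 2: the model after acceptance.** Suppose that (9) holds. The new center is $-D^+d$, where $D^+=D-\Delta$. We have

$$|D^+|\le a\Delta/9.\tag{10}$$

For $D\ge\Delta$ this follows from (8). Otherwise $a\ge3$, and (9) gives $\Delta-D\le(9-a)\Delta/18\le a\Delta/9$.

The radius is unchanged and the new set $x+\Delta Y^+$ is certified. By Lemma 2.2, the new error is $-\frac12a\Delta^2P(u)$, where

$$P=(1-\beta)p_2+\beta p_3-\ell=t\bigl(-p_1+(1-\beta')p_2+\beta'p_3\bigr),\qquad\beta'=\frac{\beta-c}t.$$

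From (7) and (8), $-0.02\le\beta'\le0.26$.

**Step 3: the next step is rejected.** The model gradient satisfies $-g=D^+d+\frac12a\Delta\nabla P(d)$, where

$$\partial_1P(d)=5(1-\beta)-\zeta>0.29,\qquad\partial_jP(d)=\tfrac5{48}t(1+\beta')\quad(j\ge2),\qquad d^\top\nabla P(d)=\tfrac54t.$$

By (10), the vector $w=-g/\|g\|$ has positive entries and lies in $\operatorname{span}\{e_1,d\}$. Moreover,

$$\|g\|\ge\bigl(\tfrac58t-\tfrac19\bigr)a\Delta>\tfrac94a\Delta.$$

The iteration is thus not critical.

We have $p_2(w)\ge0$ and $0\le p_3(w)\le25/24$. The model curvature along $w$ is therefore at most

$$1-at\bigl(\tfrac{25}4w_1^2+(1-\beta')p_2(w)+\beta'p_3(w)\bigr)\le1+0.09a<\|g\|/\Delta.$$

Both solvers return $\Delta w$, and $\mathrm{pred}\ge\frac12\|g\|\Delta>\frac98a\Delta^2$. By convexity, $\mathrm{ared}\le|D^+|\Delta\le a\Delta^2/9$. Hence $\rho<8/81<0.1$.

The radius is halved. By A.2 the next state is $(|D^+|,\Delta/2,ta,\beta')$. It satisfies (8) by (7) and (10), and $ta\ge3$. This completes the induction.

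**Step 4: the limit.** Since $D>0$, repeated halving always leads to an acceptance. Each acceptance is followed by a halving, so the iterates converge. Let $D_j$ and $a_j$ be the values at the $j$th acceptance, counted from zero. Then $a_j\ge0.9\cdot3.8^j$, and (9) gives

$$D_{j+1}\ge D_j\Bigl(1-\frac{18}{9+a_j}\Bigr).$$

For $j\ge2$ these factors are positive, and their product is positive. Since $D_2>0$, we obtain $\lim_k\|\nabla f(x_k)\|=\lim_jD_j>0$. ∎

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Let a linear functional $\Lambda$ on $\Pi$ annihilate all the polynomials in question. By rational dependence, it annihilates the center Lagrange polynomial of every regular configuration centered on $Z_+$. We must show that $\Lambda=0$.

Fix $x\in Z_+$ and put

$$\Lambda'=\Lambda-c\,\langle\chi,\cdot\rangle_{x,\Delta},\qquad c=\Lambda(\chi)/\|\chi\|_{x,\Delta}^2.$$

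Then $\Lambda'(\chi)=0$. Since $\chi$ vanishes on every configuration, $\Lambda'$ also annihilates all the center Lagrange polynomials with center $x$.

**Step 1: varying one point.** Let $X$ consist of $N-n-2\ge1$ points on $Z_+$, one of them called $y_1$, and $n$ points on $Z_-$. Require $X\cup\{x,(x+y_1)/2\}$ to be regular. Three distinct collinear points are independent, so this excludes only a proper algebraic set of choices of $X$.

The bilinear form is positive definite on $V=\mathcal N(X\cup\{x\})$. Take an orthonormal basis $(b_i)$ of $V$ and set

$$\omega(y)=\sum_ib_i(y)^2,\qquad r=\sum_i\Lambda'(b_i)\,b_i.$$

Let $\ell'$ be the center Lagrange polynomial of $X\cup\{x\}$. If $y\in Z_+$ and $\omega(y)>0$, then $X\cup\{x,y\}$ is regular. Its center Lagrange polynomial is

$$\ell'-\frac{\ell'(y)}{\omega(y)}\sum_ib_i(y)\,b_i.$$

Applying $\Lambda'$ and extending by continuity gives

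$$\Lambda'(\ell')\,\omega(y)=\ell'(y)\,r(y)\qquad(y\in Z_+).\tag{11}$$

On the line $y=x+t(y_1-x)$, every element of $V$ is a multiple of $t(1-t)$. Thus $\omega=c_1t^2(1-t)^2$ and $r=c_2t(1-t)$ there. The choice of $X$ ensures $c_1>0$. Equation (11) becomes

$$\Lambda'(\ell')\,c_1t(1-t)=c_2\,\ell'(x+t(y_1-x)).$$

Setting $t=0$ gives $c_2=0$, and hence $\Lambda'(\ell')=0$.

Since $\ell'(x)=1$, equation (11) now forces $r=0$ on $Z_+$. So $r$ is the product of $\nu^\top y-R$ and an affine function. That function vanishes at $n$ affinely independent points of $Z_-$, so $r$ is a multiple of $\chi$. But $\langle r,\chi\rangle_{x,\Delta}=\Lambda'(\chi)=0$, and therefore $r=0$.

We have shown that $\Lambda'$ vanishes on $V+\mathbb R\ell'=\mathcal N(X)$. Equivalently, $\Lambda'$ is a linear combination of the evaluations at $X$.

**Step 2: all weights vanish.** Replace a point $y\in X\cap Z_+$ by a generic nearby point $y'\in Z_+$. Step 1 applies to both sets, and their union is independent. Comparing the two representations shows that the weight of $y$ is zero. Thus every such representation is supported on $Z_-$.

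Now move one point of $X\cap Z_-$ in the same way. The resulting $n+1$ points of $Z_-$ are independent for a generic move, because $n+1\le n(n+1)/2$. These weights vanish too, so $\Lambda'=0$.

**Step 3: moving the center.** The scaled coefficients of $\chi$ are the same at all $x\in Z_+$. Hence $\Lambda=c\langle\chi,\cdot\rangle_{x,\Delta}$ for all $x\in Z_+$, with a single constant $c$. Differentiating in $x$ along $v$ gives

$$c\,\langle\chi,\partial_vp\rangle_{x,\Delta}=0\qquad(p\in\Pi).$$

Every affine function has the form $\partial_vp$. Condition (5) therefore gives $c=0$, so $\Lambda=0$. ∎

### B.2 Proof of Lemma 4.2

**Step 1: reference points.** Place $z_j$ on $Z_-$ when $j\equiv1,\dots,n\pmod N$, and on $Z_+$ otherwise. Every window is then a configuration. The constraint $\|z_j-jv\|<2R$ leaves a nonempty open set of choices for each point.

The windows numbered $N,2N,\dots$ are disjoint and centered on $Z_+$. Write $\bar\ell_j(\tau)$ for the center Lagrange polynomial of window $j$ at radius $\gamma_{\rm inc}r_{j-1}\tau$.

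Fix $\tau_0\in I$. By Lemma 4.1, the first $q$ of these windows can be chosen successively so that their polynomials are linearly independent at $\tau_0$. The determinant of their coefficients is a nonzero rational function of $\tau$, so it has finitely many zeros in $I$. For each zero, choose $q$ further windows whose polynomials are independent at that value. We obtain a multiple $K$ of $N$ such that

$$\operatorname{span}\{\bar\ell_N(\tau),\bar\ell_{2N}(\tau),\dots,\bar\ell_K(\tau)\}=\Pi\qquad\text{for all }\tau\in I.\tag{12}$$

Put $L=K+N$. Choose the zeroth window, and set $z_{L+j}=Lv+z_j$ for $1-N\le j\le0$. No window contains both $z_j$ and $z_{L+j}$. A generic small perturbation of $z_{1-N},\dots,z_K$ within their hyperplanes therefore makes all windows regular. Since $I$ is compact, (12) persists.

**Step 2: controlling the error.** Let $y_j=z_j$ for $j\le0$, and let $y_j=z_j+\xi_j\nu$ for $1\le j\le K$. The recursion (6) defines a smooth map $\Phi(\xi,\tau)=\chi_K$ near $\{0\}\times I$, with $\Phi(0,\tau)=\chi$.

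Because $\chi(z_j)=0$, the linearization at $\xi=0$ is

$$\dot\chi_0=0,\qquad\dot\chi_j=\dot\chi_{j-1}-\bigl(\dot\chi_{j-1}(z_j)\pm\dot\xi_j\bigr)\bar\ell_j(\tau),$$

where the sign is that of the hyperplane containing $z_j$. Choosing $\dot\xi_1,\dot\xi_2,\dots$ in order makes the coefficients in parentheses arbitrary. By (12), $D_\xi\Phi(0,\tau)$ is onto $\Pi$.

Apply the implicit function theorem at each $\tau$ and use the compactness of $I$. Every polynomial sufficiently close to $\chi$ then equals $\Phi(\xi,\tau)$ for some $\xi$ that is small uniformly in $\tau\in I$. In particular, for $\alpha<1$ sufficiently close to $1$, we can arrange

$$\chi_K(y)=\alpha\chi(y/\alpha),$$

with all points and intermediate polynomials within $\delta$ of their reference values.

**Step 3: closing the cycle.** Set $y_{L+j}=Lv+\alpha z_j$ for $1-N\le j\le0$. These points are within $\delta$ of $z_{L+j}$ when $\alpha$ is close to $1$. They are zeros of $\chi_K$, because $\chi$ is invariant under translation along $v$. The last $N$ updates in (6) thus change nothing, and

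$$\chi_L(Lv+\alpha y)=\alpha\chi(y+Lv/\alpha)=\alpha\chi(y).\qquad∎$$
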